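# Positive Estimators for Doubly-Intractable Inference at No Asymptotic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-marginal MCMC for a doubly-intractable posterior needs nonnegative estimates of a reciprocal normalizer $1/Z(\theta)$. Unbiased estimates built from black-box importance weights cannot always be nonnegative. We construct a strictly positive estimator with mean $c/Z(\theta)$, where $c$ is unknown but does not depend on $\theta$, so the chain targets the posterior exactly. The construction needs only that each sample can be reweighted to nearby parameters. It uses no exact samples, no deterministic bound on the weights and no mixing time. When the weights have slightly more than two moments, its cost and variance match those of the biased plug-in estimator to first order, uniformly in the dimension of $\theta$. The moment threshold is sharp: with only two moments, positivity can be arbitrarily more expensive than signed estimation.

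## 1 Introduction

Markov random fields and exponential random graphs have likelihoods $P^*(y\mid\theta)/Z(\theta)$ whose normalizer cannot be computed. Auxiliary variable methods cancel $Z(\theta)$ from the Metropolis–Hastings ratio, but need exact samples from the model (Møller et al., 2006; Murray et al., 2006). Importance sampling is far more widely available. However, it estimates $Z(\theta)$, whereas a pseudo-marginal chain (Andrieu and Roberts, 2009) needs the reciprocal.

Lyne et al. (2015) debiased the reciprocal by Russian roulette, and Wei and Murray (2017) improved the estimates using coupled Markov chains. Both methods sometimes return negative values. The chain then samples a different distribution, and its averages must be corrected with signs. Jacob and Thiery (2015) proved that no algorithm turns arbitrary nonnegative weights into a nonnegative unbiased estimate of $1/Z$. Later work has therefore aimed to make negative estimates rare.

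We eliminate them, using the fact that a pseudo-marginal chain ignores a constant factor. We add up signed estimates until their sum is certain to be positive, and arrange that the resulting inflation is the same for every $\theta$. Our estimator $R(\theta)$ has two guarantees (Theorem 1).

First, it is exact however poor the importance sampler is. Under first-moment conditions alone, $R(\theta)>0$, $\mathbb E R(\theta)=c/Z(\theta)$, and the expected cost is finite.

Second, this exactness is asymptotically free when the sampler is good. With a bounded moment of order $p>2$, the estimator uses $(1+o(1))n$ weights on average and has relative variance at most $(\sigma^2(\theta)+o(1))/n$, where $\sigma^2(\theta)$ is the relative variance of one weight. This is the performance of simply inverting an average of $n$ weights. The error terms do not depend on the size or dimension of the parameter space.

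We also show that no nonnegative estimator has the second guarantee at $p=2$ (Theorem 2). Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no exact sampler can be both always correct and fast whenever Gibbs sampling mixes rapidly.

## 2 Preliminaries

Write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ and $\operatorname{rv}(X)=\operatorname{Var}(X)/(\mathbb EX)^2$. For independent factors, $1+\operatorname{rv}$ is multiplicative. We use the Marcinkiewicz–Zygmund inequality: for $2\le p\le4$, the average of $k$ independent copies of $X$ satisfies
$$\|\bar X-\mathbb EX\|_p\le C\|X\|_p\,k^{-1/2}.\tag{1}$$

### 2.1 Bracketed Importance Weights

We split the parameter space into finitely many *cells* $\Theta_1,\dots,\Theta_J$, each with a black-box sampler. A *draw* from sampler $j$ returns numbers $\ell,u$ and lets us evaluate a weight $w(\theta)$ such that
$$0<\ell\le w(\theta)\le u,\qquad \mathbb E\,w(\theta)=Z(\theta)\qquad\text{for all }\theta\in\Theta_j.\tag{2}$$
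Draws are independent, and *cost* means the expected number of draws. The brackets $\ell,u$ are random, may be unbounded, and have an unknown law. We set
$$\kappa_r=\max_j\ \|u\|_r\,\mathbb E[1/\ell],\qquad \sigma^2(\theta)=\operatorname{rv}(w(\theta)).$$
The algorithm is not told these quantities.

Ordinary importance samplers have this form. Run one, such as annealed importance sampling (AIS; Neal, 2001), at a reference point $\theta_j$ to get a state $x$ and weight $\omega$. As in Geyer and Thompson (1992), reweight it:
$$w(\theta)=\omega\,P^*(x\mid\theta)/P^*(x\mid\theta_j).$$
Suppose $P^*(x\mid\theta)=e^{\theta\cdot s(x)}$ and the cell lies in a cube of half-width $\eta$ around $\theta_j$. Then we can take $\ell=\omega e^{-\eta\|s(x)\|_1}$ and $u=\omega e^{\eta\|s(x)\|_1}$, and $\mathbb Eu$ is at most the sum of $Z$ over the cube's vertices. The number of cells is typically exponential in the dimension, but we never enumerate them.

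### 2.2 Pseudo-Marginal Chains and Unknown Constants

Let $\pi$ be the prior. Suppose $R(\theta)\ge0$ and
$$\mathbb E R(\theta)=c/Z(\theta)\quad\text{for all }\theta,\text{ with }0<c<\infty.\tag{3}$$
A pseudo-marginal chain that uses $\pi(\theta)P^*(y\mid\theta)R(\theta)$ has the posterior as the $\theta$-marginal of its invariant law. The constant $c$ may depend on the unknown laws of all the samplers.

Suppose also that $\sup_\theta\operatorname{rv}(R(\theta))<\infty$ and that the ideal Metropolis–Hastings chain has a spectral gap. Then every square-integrable function of $\theta$ has finite asymptotic variance (Deligiannidis and Lee, 2018).

## 3 Using a Stopping Rule to Remove Negative Estimates

The estimator is a product $R=V\Phi\Psi$ of independent positive factors. The first has mean $c_j/Z(\theta)$, where $c_j$ depends only on the cell. The second approximately divides out $c_j$. The third makes the remaining error exactly the same in all cells.

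All the constructions are scale-equivariant. When analysing one cell we therefore rescale so that $\mathbb E[1/\ell]=1$, which gives $1\le Z(\theta)\le\mathbb Eu\le\kappa_1$. Under a hypothesis $\kappa_p\le\kappa$, the symbol $C$ and the meaning of "large" depend only on $p$ and $\kappa$.

### 3.1 Forward Coupling with a Lower Bound

Fix $\theta$ and integers $n\ge8$ and $1\le m\le n$. Make $n$ draws, with sums $\Sigma_\ell\le\Sigma_w\le\Sigma_u$, and put $h(x)=(n+1)/(x+\Sigma_w)$. Let $x$ be independent of this batch, with the size-biased law $x\Pr(w\in dx)/Z$. If $w_0$ is a further ordinary weight, symmetry gives
$$\mathbb E\,h(x)=\frac{n+1}{Z}\,\mathbb E\frac{w_0}{w_0+\Sigma_w}=\frac1Z.\tag{4}$$
This identity goes back to survey sampling (Midzuno, 1952) and underlies Wei and Murray's batched estimators.

To reach the size-biased law we use forward coupling (Glynn and Rhee, 2014; Wei and Murray, 2017), in the form due to Middleton et al. (2019). A *run* uses fresh draws $(\ell_t,w_t,u_t)_{t\ge0}$ and uniforms $U_t$ on $[0,1]$. At time $t$, a chain in state $x$ moves to $w_t$ if $U_tx\le w_t$. One chain starts from $x_0=w_0$, and a second starts from $\tilde x_1=w_1$. Define
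$$\tau=\min\{t\ge1:U_tw_0\le w_t\},\qquad \bar\tau=\min\{t\ge1:U_tu_0\le\ell_t\}\ge\tau,$$
$$Y=h(w_0)-\sum_{t=1}^{\tau-1}\big(h(\tilde x_t)-h(w_0)\big).$$
Make $m$ independent runs with the same $h$, each up to time $\bar\tau$, and set
$$S=\frac1m\sum_{i=1}^mY_i,\qquad D=\frac{n+1}{m\Sigma_\ell}\sum_{i=1}^m\bar\tau_i\min\Big(1,\frac{u_{0,i}}{\Sigma_\ell}\Big),\qquad L=\frac n{\Sigma_u}-D.$$
The quantity $L$ uses only brackets and uniforms, so it is the same for all $\theta$ in the cell. Let $\lambda=1/\mathbb Eu$ and $\xi=(\lambda-L)_+$.

**Lemma 1.** *If $\kappa_1<\infty$, then $S\ge L$, $\mathbb ES=1/Z$, and the cost is at most $n+(2+\kappa_1)m$. Moreover:*

*(i) If $\kappa_r<\infty$ with $r\in\{1,2\}$, then $\|S\|_r$ and $\|\xi\|_r$ are bounded uniformly in $n,m,\theta$, and $\|\xi\|_r\to0$ as $n\to\infty$, uniformly in $m$.*

*(ii) If $\kappa_p\le\kappa$ with $p\in[2,4]$, then $\|\xi\|_p\le Cm^{-1/2}$ and*
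$$\|ZS-1\|_2\le\sigma n^{-1/2}+Cn^{-p/4}+C(n^{2-p}/m)^{1/2}.$$

*Proof.* Given $u_0=x$, the time $\bar\tau$ is geometric. By Jensen's inequality its success probability is
$$\mathbb E\min(1,\ell/x)\ge1/\mathbb E\max(1,x/\ell)\ge1/(1+x).$$
This gives the cost bound, and $\mathbb E[\bar\tau^r\mid u_0]\le C(1+u_0)^r$ for $1\le r\le4$.

For $1\le t<\tau$ we have $\tilde x_t<w_0=x_t$. Both chains equal $w_\tau$ at time $\tau$ and agree afterwards. Thus
$$Y=h(x_0)+\sum_{t\ge1}\big(h(x_t)-h(\tilde x_t)\big),$$
with partial sums bounded by $\tau h(0)$. Since $\tilde x_t$ has the law of $x_{t-1}$, dominated convergence gives $\mathbb E[Y\mid h]=\lim_t\mathbb E[h(x_t)\mid h]$. The size-biased law satisfies detailed balance. A stationary copy driven by the same draws merges with $x_t$ once the larger of the two accepts a move, so $x_t$ converges to this law in total variation. Hence $\mathbb ES=1/Z$ by (4), the required integrability following from (5) and (6) below.

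Since $h$ is decreasing, $0\le h(0)-Y\le\tau(h(0)-h(w_0))=\tau h(0)w_0/(w_0+\Sigma_w)$. Therefore
$$L\le(n+1)/\Sigma_w-D\le S\le(n+1)/\Sigma_w.\tag{5}$$

Let $G=n/\Sigma_\ell$. The arithmetic–geometric mean inequality gives $\mathbb EG^n\le(\mathbb E[1/\ell])^n=1$, so $\|G\|_8\le1$. Put $B=\bar\tau\min(1,u_0/n)$, and let $\bar B$ be its average over the runs. Then $D\le2G(1+G)\bar B$, with $\bar B$ independent of $G$. For $1\le r\le4$ it follows that
$$\|D\|_r\le4\|\bar B\|_r,\qquad \mathbb EB^r\le C\,\mathbb E\big[(1+u)^r\min(1,u/n)^r\big].\tag{6}$$
The function $1/x$ lies above its tangent at $\mathbb Eu\ge1$, so
$$\xi\le|\Sigma_u/n-\mathbb Eu|+D.\tag{7}$$
Part (i) follows from (5)–(7), the law of large numbers in $L^r$, and dominated convergence.

For (ii), (6) gives $\mathbb EB\le C/n$ and $\mathbb EB^p\le C$. Using $\min(1,x)^2\le x^{p-2}$, it also gives $\mathbb EB^2\le Cn^{2-p}$. By (1) and (7) we get $\|\xi\|_p\le Cm^{-1/2}$, and
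$$\|D\|_2\le C/n+C(n^{2-p}/m)^{1/2}.$$

Finally let $z=\Sigma_w/(nZ)$, so that $|ZS-1/z|\le\kappa(G/n+D)$ by (5). Write
$$1/z-1=(1-z)+(1-z)^2/z.$$
The first term has $L^2$ norm $\sigma n^{-1/2}$. When $z\ge1/2$, we have $|1-z|/z\le\min(1,2|1-z|)$, so the square of the second term is at most $4|1-z|^p$. When $z<1/2$, that square is at most $\kappa^2G^2\le C|1-z|^p+\kappa^2G^2\mathbf 1\{G>2\}$. Since $\mathbb E|1-z|^p\le Cn^{-p/2}$ and $\mathbb E[G^2;G>2]\le2^{2-n}$, the second term has $L^2$ norm at most $Cn^{-p/4}$. ∎

### 3.2 Stopping When the Sum Is Positive

Let $(S_k,L_k)$, $k\ge0$, be independent versions of $(S,L)$ with sizes $(2^kn,2^km)$. Define
$$N=\min\Big\{k:\sum_{i=0}^k2^iL_i>0\Big\},\qquad V=\sum_{k=0}^N2^kS_k,\qquad T=\sum_{k=0}^N2^k.\tag{8}$$
We stop according to the lower bounds, so the law of $T$ depends only on the cell $j$. It can be simulated without choosing $\theta$. Write $c_j=\mathbb ET\ge1$.

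**Lemma 2.** *If $\kappa_1<\infty$, then $c_j<\infty$, $V>0$, $\mathbb EV=c_j/Z(\theta)$, and the cost is at most $c_j(n+(2+\kappa_1)m)$. Moreover:*

*(i) If $\kappa_2<\infty$, then $\|T\|_2$ and $\sup_\theta\|Z(\theta)V\|_2$ are finite.*

*(ii) If $\kappa_p\le\kappa$ with $p\in(2,4]$ and $m$ is large, then*
$$\mathbb E(T-1)^p\le Cm^{-p/2},\qquad\|Z(V-S_0)\|_2\le Cm^{-p/4}.$$

*Proof.* Let $r\in\{1,2,p\}$, and suppose $\|\xi_k\|_r\le\lambda/4$ for all $k>k_0$, where $\xi_k=(\lambda-L_k)_+$. Put
$$\Lambda_k=\mathbf 1\{N>k\}\Big(2^k\lambda-\sum_{i\le k}2^iL_i\Big)\ge0.$$
On $\{N\ge k\}$ the deficit $d=-\sum_{i<k}2^iL_i$ is nonnegative, $\Lambda_{k-1}=d+2^{k-1}\lambda$, and $\Lambda_k\le d+2^k\xi_k$. On this event, for $k>k_0$, the $L^r$ norm of $\Lambda_k$ given the earlier stages is thus at most $\Lambda_{k-1}-2^{k-2}\lambda$. Since $(a-b)^r\le a^r-b^r$ for $a\ge b\ge0$,
$$\mathbb E\Lambda_k^r\le\mathbb E\Lambda_{k-1}^r-(2^{k-2}\lambda)^r\Pr(N\ge k).$$
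Summing gives
$$\sum_{k>k_0}2^{rk}\Pr(N\ge k)\le(4/\lambda)^r\,\mathbb E\Lambda_{k_0}^r.\tag{9}$$

For $r\in\{1,2\}$ with $\kappa_r<\infty$, Lemma 1(i) supplies $k_0$ and makes the right side finite. Hence $\|T\|_r<\infty$. The event $\{N\ge k\}$ is independent of stage $k$, and $\sup_k\mathbb E|S_k|<\infty$. As in Wald's identity,
$$\mathbb EV=\sum_k2^k\Pr(N\ge k)\,\mathbb ES_k=c_j/Z.$$
The cost is summed in the same way, and $V\ge\sum_{k\le N}2^kL_k>0$.

Next,
$$V-S_0=(T-1)/Z+\sum_{k\ge1}2^k\mathbf 1\{N\ge k\}(S_k-1/Z).$$
The terms of the sum are orthogonal. So $\mathbb E(V-S_0)^2$ is at most a constant depending on $\kappa_2$ times $\sum_{k\ge1}4^k\Pr(N\ge k)$, which proves (i).

For (ii), Lemma 1(ii) and $\lambda\ge1/\kappa$ allow $r=p$ and $k_0=0$. As $\Lambda_0\le\xi_0$, (9) gives $\sum_{k\ge1}2^{pk}\Pr(N\ge k)\le Cm^{-p/2}$. Both claims follow. ∎

With a single cell, $V$ already satisfies (3). With many cells, we could multiply $V$ by a copy of $T$ from each of the others, but that would multiply the cost by $J$. The next two steps avoid this.

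### 3.3 Dividing Out the Cell's Constant

From now on fix $p\in(2,4]$ and $n\ge8$, and set
$$\alpha=\frac{p-2}{16},\quad\beta=\frac12+\alpha,\quad m=\lceil n^{1-\alpha/2}\rceil,\quad K=\lceil\alpha^{-1}\log_2J\rceil,$$
$$\delta_k=(2^km)^{-\beta},\qquad q_k=m^{-\alpha}2^{-(1+\alpha)k},\qquad q_*=m^{-\alpha}2^{-K}/J.$$

A *block of level $k$* consists of $2^k$ independent copies of $T$. Write $\bar T\ge1$ for its mean. We define a statistic of the block recursively by $F_0=1-\delta_0$ and
$$F_k=\max\Big\{\frac{F_{k-1}'+F_{k-1}''}2,\ \frac{1-\delta_k}{\bar T}\Big\},\qquad\Delta_k=F_k-\frac{F_{k-1}'+F_{k-1}''}2,\tag{10}$$
where the primes refer to the two halves of the block. Then $(1-\delta_k)/\bar T\le F_k\le1$ for all $k\ge0$.

The maximum makes the increments nonnegative, so Russian roulette preserves positivity. Using independent $I_k\sim\text{Bernoulli}(q_k)$, and a fresh block whenever $I_k=1$, let
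$$\Phi=1-\delta_0+\sum_{k=1}^KI_k\Delta_k/q_k.\tag{11}$$

**Lemma 3.** *We have $\Phi>0$, $\mathbb E\Phi=\phi_j:=\mathbb EF_K$, and $\operatorname{rv}(\Phi)\le Cm^{-1-\alpha}$. On average $\Phi$ uses at most $Cm^{-\alpha}$ copies of $T$. Here $C$ depends only on $p$.*

*Proof.* The mean telescopes, and $\Phi\ge1-\delta_0\ge1-2^{-1/2}$. Convexity of $1/x$ gives $(F'_{k-1}+F''_{k-1})/2\ge(1-\delta_{k-1})/\bar T$, so $0\le\Delta_k\le\delta_{k-1}$. Therefore
$$\operatorname{Var}\Phi\le\sum_k\delta_{k-1}^2/q_k\le Cm^{-1-\alpha}\sum_k2^{-\alpha k}.$$
The expected number of copies is $\sum_k2^kq_k\le Cm^{-\alpha}$. ∎

### 3.4 Auditing the Other Cells

The product $V\Phi$ has mean $c_j\phi_j/Z(\theta)$, and $c_j\phi_j$ still depends on the cell. We will supply the corresponding factors for all the other cells.

To *audit* cell $i$, draw two independent blocks of level $K$ from it. Let their means be $a,b$ and their statistics $F'_K,F''_K$, respectively. Put
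$$W_i=\frac{aF''_K+bF'_K}{2(1-\delta_K)}-1.$$
Then
$$W_i\ge\frac12\Big(\frac ab+\frac ba\Big)-1\ge0,\qquad(1-\delta_K)(1+\mathbb EW_i)=c_i\phi_i.\tag{12}$$

> **Algorithm 1: Stopped and Audited Estimator**
>
> **Input:** $\theta\in\Theta_j$, the samplers, and the numbers $n,p,J$.
>
> 1. Compute $V$ from (8), using sampler $j$.
> 2. Compute $\Phi$ from (11), using fresh draws from sampler $j$.
> 3. Select each cell $i\ne j$ independently with probability $q_*$, and audit the selected cells.
> 4. Set $\Psi=\prod_{i\text{ selected}}(1+W_i/q_*)$.
> 5. Return $R(\theta)=V\Phi\Psi$.

The selection in step 3 can be made by drawing geometric gaps between indices. Usually no cell is selected.

## 4 Exactness and Efficiency

An audit takes $2^{K+1}$ copies of $T$. We show that its second moment decreases strictly faster than $2^{-K}$. Rare, large audits are then more efficient than frequent, small ones, and this gain absorbs the factors of $J$.

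**Lemma 4.** *If $\kappa_p\le\kappa$ and $n$ is large, then $\|W_i\|_2\le C\delta_K$ for every cell $i$.*

*Proof.* If $a,b$ are the means of independent blocks of level $k$, then (1) and Lemma 2(ii) give
$$\mathbb E|a-b|^p\le C(2^km)^{-p/2}.\tag{13}$$
Let $e_k=F_k-(1-\delta_k)/\bar T\ge0$. Put $r=1+p/2\in(2,p)$ and $\beta'=p/(2r)=1-1/r$. Then $\beta<\beta'\le2/3$, because $\beta'-\frac12=(p-2)/(2p+4)>\alpha$. We claim that for a small $\varepsilon\in(0,1)$ depending only on $p$,
$$\|e_k\|_r\le\varepsilon\delta_k\quad\text{for all }k\ge0.\tag{14}$$

We have $e_0\le\mathbf 1\{T>1\}$, and $T$ is an integer. So $\|e_0\|_r\le Cm^{-\beta'}\le\varepsilon\delta_0$ for large $n$.

Assume (14) at level $k-1$. Let $a,b$ be the means of the two halves of a block of level $k$, and let $e',e''$ be their values of $e_{k-1}$. Put
$$t=\delta_{k-1}-\delta_k\in[\delta_{k-1}/4,\ \delta_k],\qquad A=\frac1{2a}+\frac1{2b}-\frac1{\bar T}=\frac{(a-b)^2}{2ab(a+b)}.$$
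From (10) and $1/\bar T\ge1-(\bar T-1)$,
$$e_k\le\Big(\frac{e'+e''}2-t\Big)_++A+t(\bar T-1).\tag{15}$$

Since $a,b\ge1$, we have $A\le\min(1,(a-b)^2)$, and so $A^r\le|a-b|^p$. By (13), $\|A\|_r\le C(2^km)^{-\beta'}\le Cm^{\beta-\beta'}\delta_k$. The last term of (15) has $L^r$ norm at most $Cm^{-1/2}\delta_k$.

The first term of (15) is at most $\max(e',e'')/2$ unless both $e'$ and $e''$ exceed $2t$. In that case it is at most $\max(e',e'')$. By independence and Markov's inequality, its $r$th moment is at most
$$\big(2^{1-r}+2\Pr(e_{k-1}>2t)\big)\,\mathbb Ee_{k-1}^r\le\big(2^{1-r}+2(2\varepsilon)^r\big)(\varepsilon\delta_{k-1})^r.$$
Hence
$$\|e_k\|_r\le(\chi\varepsilon+Cm^{\beta-\beta'})\,\delta_k,\qquad\chi=2^\beta\big(2^{1-r}+2(2\varepsilon)^r\big)^{1/r}.$$
As $\varepsilon\to0$, $\chi\to2^{\beta-\beta'}<1$. Fix $\varepsilon$ with $\chi<1$. The induction then closes for all $n$ above a threshold that does not depend on $k$, proving (14).

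Now let $a,b$ and $e',e''$ refer to the two blocks of an audit. Then
$$W_i=\frac{(a-b)^2}{2ab}+\frac{ae''+be'}{2(1-\delta_K)}.$$
The second term has $L^2$ norm at most $C\delta_K$, by independence and (14). The first is at most $\min(|a-b|,(a-b)^2)$, so its square is at most $|a-b|^p$. By (13) and $p/2\ge2\beta$, its $L^2$ norm is also at most $C\delta_K$. ∎

**Theorem 1.** *Let $R(\theta)$ be the output of Algorithm 1, with any $n\ge8$ and $p\in(2,4]$.*

*(a) If $\kappa_1<\infty$, then $R(\theta)>0$ almost surely, the cost is finite, and there is a constant $c\in(0,\infty)$ with $\mathbb ER(\theta)=c/Z(\theta)$ for all $\theta$. If $\kappa_2<\infty$, then also $\sup_\theta\operatorname{rv}(R(\theta))<\infty$.*

*(b) For every $\kappa$ there are $C$ and $n_0$, depending only on $p$ and $\kappa$, such that if $\kappa_p\le\kappa$ and $n\ge n_0$, then for every $J$ and every $\theta$,*
$$\text{cost}\le n\,(1+Cn^{-\alpha/2}),\qquad\operatorname{rv}(R(\theta))\le\frac{\sigma^2(\theta)+Cn^{-\alpha/4}}n,\qquad|c-1|\le Cn^{-1/2}.$$

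*Proof.* Positivity follows from Lemmas 2 and 3 and from (12). The algorithm makes a bounded number of calls to (8), each of finite cost. By independence and (12), for $\theta\in\Theta_j$,
$$\mathbb ER(\theta)=\frac{c_j\phi_j}{Z(\theta)}\prod_{i\ne j}(1+\mathbb EW_i)=\frac c{Z(\theta)},\qquad c=(1-\delta_K)\prod_{i=1}^J(1+\mathbb EW_i).$$
This $c$ does not depend on $j$. If $\kappa_2<\infty$, then Lemma 2(i) and $F_K\le1$ bound the second moments of $ZV$, $\Phi$ and $\Psi$ uniformly in $\theta$. This proves (a).

For (b), the expected number of calls to (8) is at most
$$1+Cm^{-\alpha}+Jq_*2^{K+1}\le1+Cm^{-\alpha}.$$
By Lemma 2, each costs at most $(1+Cm^{-1/2})(n+Cm)$. Our choice of $m$ gives the cost bound.

Substituting $p=2+16\alpha$ and $m\ge n^{1-\alpha/2}$ into Lemmas 1(ii) and 2(ii) gives
$$\|ZV-1\|_2\le\sigma n^{-1/2}+Cn^{-1/2-3\alpha}.$$
Since $c_j\ge1$ and $\sigma\le\kappa$, we get $\operatorname{rv}(V)\le(\sigma^2+Cn^{-3\alpha})/n$. By Lemma 4 and the choice of $K$,
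$$\log(1+\operatorname{rv}(\Psi))\le\sum_{i\ne j}\frac{\mathbb EW_i^2}{q_*}\le CJ^22^{-2\alpha K}m^{-1-\alpha}\le Cm^{-1-\alpha}.$$
Lemma 3 gives the same bound for $\operatorname{rv}(\Phi)$, and $m^{-1-\alpha}\le n^{-1-\alpha/4}$. Multiplying the three values of $1+\operatorname{rv}$ proves the variance bound.

Finally, $1-\delta_K\le c\le\exp(CJ\delta_K)$, and $J\delta_K\le m^{-\beta}\le n^{-1/2}$. ∎

**Remark.** Exactness does not need $\mathbb E[1/\ell]<\infty$, and zero weights can be allowed. Suppose only that $\ell\ge0$ and $0<\mathbb E\ell\le\mathbb Eu<\infty$. Merge consecutive draws until their lower brackets sum to at least $1$. The number merged has a finite mean $b_j$, and by Wald's identity the merged weight has mean $b_jZ(\theta)$. Apply Theorem 1(a) to the merged draws, and multiply the output by an independent copy of the number merged. This gives (3). In particular, the method covers every exponential family on a compact subset of the interior of its natural parameter space.

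### 4.1 Necessity of the Conditions

By Lemma 1, the signed estimator $S$ with $m=n$ has cost $O(n)$ and relative variance $O(1/n)$ when only $\kappa_2$ is bounded. No nonnegative estimator can match this uniformly in $J$. In the next two results each cell is a single parameter, $\ell=w=u$, and an algorithm may query any sampler adaptively.

**Theorem 2.** *Let $\Theta=\{1,\dots,J\}$ with $J\ge2$. Suppose that, for all samplers with $\kappa_2\le2$, an algorithm returns nonnegative estimates satisfying (3), with cost at most $n$ and relative variance at most $v$. Then $nv\ge J-1$.*

*Proof.* First let all weights equal $1$. Let $R_i$ be the output at parameter $i$, let $N_{ij}$ be its number of calls to sampler $j$, and let $c_0$ be the constant in (3). Choose $j\ne1$ with $\mathbb EN_{1j}\le b:=n/(J-1)$.

Now let sampler $j$ return $1+\varepsilon^{-1/2}$ with probability $\varepsilon$, and $1$ otherwise. Then $\kappa_2\le2$ and $Z(j)=1+\sqrt\varepsilon$. Write $c_\varepsilon$ for the new constant. Couple the executions so that they agree unless a large weight is drawn. Nonnegativity gives
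$$\frac{c_\varepsilon}{1+\sqrt\varepsilon}\ge\mathbb E\big[R_j(1-\varepsilon)^{N_{jj}}\big]\ge c_0-\mathbb E\big[R_j\min(1,\varepsilon N_{jj})\big].$$
The variable $\varepsilon^{-1/2}R_j\min(1,\varepsilon N_{jj})$ tends to zero with $\varepsilon$. It is dominated by $R_j\sqrt{N_{jj}}$, which is integrable by Cauchy–Schwarz. Hence $c_\varepsilon/c_0\ge1+\sqrt\varepsilon-o(\sqrt\varepsilon)$.

Let $R'$ be the new output at parameter $1$, which has mean $c_\varepsilon$. Let $E$ be the event that this execution draws a large weight. Then $\Pr(E)\le\varepsilon b$ and $\mathbb E[R';E^c]\le c_0$. By Cauchy–Schwarz,
$$\sqrt{v\varepsilon b}\ \ge\ \mathbb E[R'/c_\varepsilon-1;E]\ =\ \Pr(E^c)-\frac{\mathbb E[R';E^c]}{c_\varepsilon}\ \ge\ 1-\varepsilon b-\frac{c_0}{c_\varepsilon}\ \ge\ \sqrt\varepsilon-o(\sqrt\varepsilon).$$
Letting $\varepsilon\to0$ gives $vb\ge1$. ∎

Although $J$ does not appear in the bounds of Theorem 1(b), it must be finite.

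**Proposition 1.** *Let $\Theta=\{1,2,\dots\}$. No almost surely terminating algorithm gives nonnegative estimates satisfying (3) for all samplers with $w\ge1$ and $\mathbb Ew\le4$.*

*Proof.* Suppose one exists. Start with all weights equal to $1$, and modify samplers $k=2,3,\dots$ in turn. Let $c^{(k-1)}$ be the constant before the $k$th sampler is modified, and let $N_i$ be the total number of draws used for $R(i)$ at that stage. By monotone convergence, there is $\varepsilon_k\in(0,1)$, no larger than the earlier choices, with
$$\mathbb E\big[R(i)(1-\varepsilon_k)^{N_i}\big]\ge c^{(k-1)}/2\qquad\text{for }i\in\{1,k\}.$$
Let sampler $k$ return $1+3/\varepsilon_k$ with probability $\varepsilon_k$, so that $Z(k)=4$. The coupling above, at $i=k$, gives $c^{(k)}\ge2c^{(k-1)}$. Once all the samplers are modified, the same coupling at $i=1$ gives $\mathbb ER(1)\ge c^{(k-1)}/2$ for every $k$. So $\mathbb ER(1)=\infty$, a contradiction. ∎

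### 4.2 Comparison to Existing Estimators

Theorem 1 is consistent with Jacob and Thiery (2015), whose result fixes $c=1$. It is well known that pseudo-marginal chains tolerate an unknown constant. The contribution here is to use that freedom to obtain positivity, and to do so without a first-order loss in efficiency.

The closest efficient estimators are signed. Deligiannidis et al. (2024) analyse coupled independence samplers, give moment conditions under which they are comparable in efficiency to importance sampling, and apply them to $1/Z$. Lemma 1 is a variant of that approach with a parameter-free lower bound added. The series estimators of Moka et al. (2019) and Chopin et al. (2024), and the pseudo-marginal method of Yang et al. (2022), can also give negative values when the weights are unbounded.

Nonnegative estimators are known when the inputs have a known bound (Jacob and Thiery, 2015; Lee et al., 2014). For AIS, the available bound typically exceeds $Z$ by an exponential factor. Recursion (10) borrows increasing lower approximations from Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011), which Koskela et al. (2025) combine with random truncation. Comparing a block with its halves follows Blanchet and Glynn (2015).

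## 5 Demonstrations

We give two analytic examples.

### 5.1 Ising and Exponential Random Graph Models

Let $P^*(x\mid\theta)=e^{\theta\cdot s(x)}$ with respect to a probability measure that we can sample. Assume $s$ is bounded, $\Theta$ is a bounded box, and $|\theta\cdot s|\le H$ on $\Theta$, with $H\ge1$. Choose cells small enough that $\ell=\omega/e$ and $u=e\omega$ are brackets. Sampler $j$ runs AIS from $0$ to $\theta_j$ in $M$ equal steps, using kernels $\Gamma_\theta$ that leave $P(\cdot\mid\theta)$ invariant.

Say the kernels have gap $\gamma$ if each one used contracts mean-zero functions in $L^2(P(\cdot\mid\theta))$ by a factor $1-\gamma$. For random-scan Gibbs sampling, this is the usual spectral gap.

**Proposition 2.** *Take $p=4$ and let $n$ be a sufficiently large absolute constant. For any $M$ and any invariant kernels, $R(\theta)$ is positive and satisfies (3). If the kernels have gap $\gamma$ and $M\ge56H^2/\gamma$, then $\operatorname{rv}(R(\theta))\le1$ and the expected number of AIS runs is bounded by an absolute constant, in every dimension.*

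*Proof.* We always have $e^{-H}\le\omega\le e^H$, so Theorem 1(a) applies. For the second claim, it suffices by Theorem 1(b) to bound $\mathbb E(\omega/Z(\theta_j))^a$ by an absolute constant for $a\in\{4,-1\}$. We use a standard perturbation argument.

Let $\pi_t=P(\cdot\mid t\theta_j/M)$, with kernel $\Gamma_t$, and let $g_t=\pi_{t+1}/\pi_t$. Then $|\log g_t|\le2H/M$, and $\omega/Z(\theta_j)=\prod_{t<M}g_t(x_t)$ along the AIS path. Define $v_M=1$ and $v_t=g_t^a\,\Gamma_{t+1}v_{t+1}$. The required moment is $\pi_0(v_0)\le\|v_0\|_{L^2(\pi_0)}$.

Put $f=g_t^{2a-1}$ and $\eta=28H/M\le\gamma/2$, so that $|f-1|\le\eta$. Since $\pi_t(g_t)=1$, Taylor expansion gives $\pi_{t+1}(f)=\pi_t(g_t^{2a})\le1+C\eta^2$. Write $v_{t+1}=b+v$ with $b$ constant and $\pi_{t+1}(v)=0$. With unlabelled norms in $L^2(\pi_{t+1})$,
$$\begin{aligned}\|v_t\|^2_{L^2(\pi_t)}&=\pi_{t+1}\big(f\,(b+\Gamma_{t+1}v)^2\big)\\&\le(1+C\eta^2)b^2+2\eta|b|\|v\|+(1+\eta)(1-\gamma)\|v\|^2\\&\le(1+C\eta^2/\gamma)\,\|v_{t+1}\|^2.\end{aligned}$$
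The last step uses $2\eta|b|\|v\|\le2\eta^2b^2/\gamma+\gamma\|v\|^2/2$. Iterating gives $\|v_0\|_{L^2(\pi_0)}^2\le\exp(CH^2/(\gamma M))\le C$. ∎

A user may therefore guess $M$. A wrong guess can make the chain slow, but cannot change its invariant distribution for $\theta$.

### 5.2 A Model Where Exact Sampling Cannot Match This

Take the uniform measure on $\{0,1\}^N$ with $N\ge2$, let $s(x)$ indicate that $x$ satisfies a given Boolean formula, and let $\Theta=[0,2N]$. For an unsatisfiable formula, the Gibbs sampler has gap $1/N$ at every $\theta$. With $M=224N^3$, our estimator is thus valid for all formulas and efficient for the unsatisfiable ones. A routine reduction shows that neither exact sampling nor positive estimation with $c=1$ can do the same.

**Proposition 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with polynomial expected time on unsatisfiable formulas does either of the following:*

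*(i) returns an exact sample from $P(\cdot\mid2N)$ for every formula;*

*(ii) returns a nonnegative unbiased estimate of $1/Z(2N)$ for every formula, with variance at most $1$ on unsatisfiable ones.*

*Proof.* In case (ii), first average 40 independent copies. Run the algorithm for ten times its polynomial time bound. Declare the formula unsatisfiable if it halts with a non-satisfying $x$ in case (i), or with an estimate of at least $1/2$ in case (ii).

For an unsatisfiable formula, $Z=1$. By the Markov and Chebyshev inequalities, this declaration has probability at least $0.8$. For a satisfiable formula, $Z\ge2^{-N}e^{2N}$, and in both cases the declaration has probability at most $2/Z<0.15$. This decides satisfiability in BPP. ∎

## 6 Discussion

Negative estimates are not a necessary part of exact doubly-intractable inference by importance sampling. An unknown common constant and finitely many brackets suffice to remove them. Above two moments this has no first-order cost, while at two moments it costs a factor of order at least $J$ in the worst case.

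The results have limits. The efficiency guarantee needs good weights in every cell, including cells with little posterior mass. Cost is controlled in expectation, and the rare large blocks can be very long. The constants and the exponent $\alpha$ are not optimized, and we have not tested the estimator numerically. Since $c$ depends on the tuning, $n$, $p$ and the samplers must stay fixed while the outer chain runs.

The stopping and auditing steps use the signed estimator only through the bounds in Lemma 1. It would be useful to find comparable parameter-free lower bounds for other signed likelihood estimators, such as those used for diffusions and data subsampling.
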